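# Near-Linear Deterministic Approximation Schemes for Some Sequence Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two problems of choosing $M$ terms of a sequence of $N$ points in $\mathbb R^d$, with lower and upper bounds on the gaps between chosen indices. The first objective is the sum of squared distances from the chosen points to their centroid. The second also charges the other points their squared distances to the origin, and weights both clusters by their cardinalities. For all $M$, we give deterministic $(1+\varepsilon)$-approximation algorithms using $\Lambda^{O(1/\varepsilon)}dN(\varepsilon^{-1}\log N)^{O(1)}$ arithmetic operations. Here $\Lambda=N/M$ in the first problem and $\Lambda=N/\max\{M,N-M\}\le2$ in the second. The earlier schemes for arbitrary dimension are randomized, assume $M=\Omega(N)$, and have a time bound cubic in $N$. Under randomized Gap-ETH, our exponents are optimal up to an absolute constant factor whenever $\min\{M,N-M\}/\log N\to\infty$.

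**Keywords:** Clustering · Euclidean space · Minimum sum-of-squares · Approximation scheme · Derandomization · Asymptotic accuracy · Gap-ETH

## 1 Introduction

This paper concerns two strongly NP-hard sequence clustering problems, for which Khamidullin, Khandeev and Panasenko [1] gave randomized algorithms. Both arise when a recurring state of an object must be detected in a noisy time series. We aim to remove the randomness and the assumption on the cluster size, to make the time nearly linear in the length of the sequence, and to determine how the exponential factor depends on the accuracy and the cluster size.

Section 2 states the problems, the earlier results and our own. Section 3 solves two auxiliary problems. The approximation algorithms are in Sect. 4, and the conditional lower bounds are in Sect. 5.

## 2 Problems Formulation, Related Problems, and Known Results

The input of both problems consists of a sequence $\mathcal Y=(y_1,\dots,y_N)$ in $\mathbb R^d$ and positive integers $T_{\min}\le T_{\max}\le N$ and $M>1$. A set $\mathcal M=\{n_1<\dots<n_M\}\subseteq\mathcal N=\{1,\dots,N\}$ is *feasible* if
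$$T_{\min}\le n_m-n_{m-1}\le T_{\max},\qquad m=2,\dots,M.\tag{1}$$
Write $\bar y(\mathcal M)=\frac1M\sum_{i\in\mathcal M}y_i$. We assume that a feasible set exists and that $M<N$.

**Problem 1.** Find a feasible set minimizing
$$F_1(\mathcal M)=\sum_{i\in\mathcal M}\|y_i-\bar y(\mathcal M)\|^2 .$$

**Problem 2.** Find a feasible set minimizing
$$F_2(\mathcal M)=M\sum_{i\in\mathcal M}\|y_i-\bar y(\mathcal M)\|^2+(N-M)\sum_{i\notin\mathcal M}\|y_i\|^2 .$$

Both problems have polynomial 2-approximation algorithms; see the references in [1]. In fixed dimension, approximation schemes are given in [2] for Problem 1 and in [3] for weighted sequence 2-clustering. When $T_{\min}=1$ and $T_{\max}=N$, Problem 1 has a PTAS with time $O(dN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$ [4], and Problem 2 also has a PTAS [5].

The closest work is [1]. For $M\ge\beta N$, its algorithms find $(1+\varepsilon)$-approximate solutions with probability $1-\gamma$ in time $2^{O(1/(\beta\gamma\varepsilon))}dMN^2$. For fixed $\beta$, another choice of parameters gives error $O(1/\sqrt{\log N})$, with probability tending to one, in time $O(dMN^3)$.

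Such algorithms test a list of candidate centers. The sampling lemma of Inaba, Katoh and Imai [6] readily gives a *random* list of $O(1)\cdot(N/M)^{O(1/\varepsilon)}$ candidates for Problem 1. Random lists of size $2^{\tilde O(k/\varepsilon)}$ are known for constrained $k$-means [7]. The deterministic scheme of [8] treats unconstrained $k$-means and, for fixed $k$, takes time $2^{\varepsilon^{-O(1)}}\mathrm{poly}(Nd)$. The recent lower bounds [9, 10] concern the joint dependence of $k$-means on $k$ and $\varepsilon$, rather than on a prescribed cluster size.

Put
$$\Lambda_1=\frac NM,\qquad \Lambda_2=\frac N{\max\{M,N-M\}} .$$
Our main result (Theorem 1) is a deterministic $(1+\varepsilon)$-approximation algorithm for Problem $i$, for all $M$, with running time
$$\Lambda_i^{O(1/\varepsilon)}\,dN\,(\varepsilon^{-1}\log N)^{O(1)}.\tag{2}$$

- In the setting of [1], the dependence on $N$ falls from cubic to nearly linear, and $1/\beta$ in the exponent becomes $\ln(1/\beta)$.
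- For Problem 2, the exponential factor is $2^{O(\min\{M,N-M\}/(\varepsilon N))}$. It thus decreases as $M/N\to0$, whereas the factor in [1] grows without bound.
- Under randomized Gap-ETH, both exponents are optimal up to an absolute constant factor if $\min\{M,N-M\}/\log N\to\infty$ (Theorem 3).

All implied constants in (2) are absolute. Upper bounds count arithmetic operations, comparisons and square roots at unit cost. Lower bounds refer to the usual bit model.

## 3 Auxiliary Problems

### 3.1 Choosing the Indices

Once a center is fixed, both problems take the following form.

**Problem 3.** Given $p_i,q_i\ge0$ for $i\in\mathcal N$, find a feasible set minimizing
$$G(\mathcal M)=\sum_{i\in\mathcal M}p_i+\sum_{i\notin\mathcal M}q_i .$$

The dynamic program used in [1] takes $O(NM(T_{\max}-T_{\min}+1))$ time. Lagrangian relaxation speeds up related problems, namely Monge path problems [11] and selection with only a lower bound on the gaps [12]. It needs the optimum to be convex in $M$, which fails here. For $T_{\min}=T_{\max}=1$, $q=0$ and $p=(0,9,1,1,1)$, the optima for one, two and three indices are $0,2,3$. We restore convexity by fixing the ends of the solution approximately. We then show that each index is relevant to only a few choices of ends.

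A *chain* is a nonempty subset of $\mathcal N$, of any size, whose consecutive gaps lie in $[T_{\min},T_{\max}]$. Cut $\mathcal N$ into consecutive *windows* $W_0,W_1,\dots$ of length $T_{\max}$, the last possibly shorter. Let $w(i)$ be the number of the window containing $i$. A $(\sigma,\tau)$-*chain* starts in $W_\sigma$ and ends in $W_\tau$. It meets every window in between.

Suppose that $a,a'$ are consecutive in one chain, $b,b'$ are consecutive in another, and
$$a<b<b'\le a'.\tag{3}$$
Both $a'-b$ and $b'-a$ lie between $b'-b$ and $a'-a$. So exchanging the tails that start at $a'$ and $b'$ gives two chains with the same total cost.

**Lemma 1.** *Let all $p_i,q_i$ be integers in $[0,C]$, and let $V\subseteq\mathcal N$ be given in sorted order. Let $f(m)$ be the least cost of an $m$-element $(\sigma,\tau)$-chain contained in $V$. Then $\{m:f(m)<\infty\}$ is an interval, on which $f$ is convex. A cheapest such chain with exactly $M$ elements, or with at least $M$ elements, can be found or shown not to exist in $O(|V|\log(NC))$ time.*

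*Proof.* Take $(\sigma,\tau)$-chains $(a_1,\dots,a_k)$ and $(b_1,\dots,b_l)$ with $k<m<l$, and put $s=m-k$. Let $j\ge0$ be least such that $j=k$ or $a_{j+1}\ge b_{j+s+1}$. Consider
$$(b_1,\dots,b_{j+s},a_{j+1},\dots,a_k),\qquad(a_1,\dots,a_j,b_{j+s+1},\dots,b_l).$$
For $0<j<k$, this is an exchange of type (3). For $j=0$, the indices $b_1\le b_s<b_{s+1}\le a_1$ all lie in $W_\sigma$. For $j=k$, the indices $a_k<b_m<b_{m+1}\le b_l$ all lie in $W_\tau$. In every case we get two $(\sigma,\tau)$-chains with the original total cost, and the first has $m$ elements. This proves the interval property, and $k=m-1$, $l=m+1$ gives convexity.

For an integer $\lambda$, the quantity $G(A)-\lambda|A|$ equals $\sum_{i\in A}(p_i-q_i-\lambda)$ plus a constant. Dynamic programming over the last element, with a sliding-window minimum, finds minimizers of least and of greatest size in $O(|V|)$ time. The slopes of $f$ are integers in $[-NC,NC]$. Hence, if $f(M)<\infty$, bisection finds $\lambda$ for which these two sizes enclose $M$. The exchange above turns two minimizers into two minimizers, so it gives one of size $M$.

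For "at least $M$", take a largest minimizer at $\lambda=0$. If it has fewer than $M$ elements, convexity reduces the task to size exactly $M$. ∎

Now fix a positive integer $k$ and window numbers $\sigma_0,\tau_0$. Assume that
$$p_i,q_i\in\{0,1,\dots,6kN\},\qquad q_i=0\ \text{ unless }\ \sigma_0\le w(i)\le\tau_0.\tag{4}$$
The *core* of a chain consists of its elements with $\sigma_0\le w(i)\le\tau_0$. Deleting elements outside the core never increases the cost.

Let $H=\lceil\log_2N\rceil$. Define the penalty $\pi(\sigma)\in[0,N]$ as $N/H$ times the number of ones in the binary expansion of $\sigma$. Let $G_n$ be the part of $G$ contributed by indices up to $n$. For an interval $X$ of at most $T_{\max}$ indices and for $\sigma\le\sigma_0$, put
$$D_X(\sigma)=\min\{G_{\max X}(P):P\text{ is a chain starting in }W_\sigma\text{ and ending in }X\},$$
$$\varphi_X(\sigma)=D_X(\sigma)+\pi(\sigma),$$
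with $\min\emptyset=\infty$. Call $\sigma$ a *record* of $\varphi_X$ if $\varphi_X(\sigma)\le(k+2)N$ and $\varphi_X(\sigma)<\varphi_X(\sigma')$ for all $\sigma'<\sigma$.

The *left records* of an index $n$ are the records of $\varphi_{\{n\}}$. Its *right records* $\tau\ge\tau_0$ are defined by reflection, with the same windows and the penalty $\pi'(\tau)=\pi(w(N)-\tau)$.

**Algorithm $\mathcal A_0$.**

*Input:* $k,\sigma_0,\tau_0$ and an instance of Problem 3 satisfying (4).

*Step 1.* Compute the left and right records of every index. Form the nonempty sets $V_{\sigma,\tau}$ of indices having $\sigma$ as a left record and $\tau$ as a right record.

*Step 2.* In each $V_{\sigma,\tau}$, find a cheapest $(\sigma,\tau)$-chain with at least $M$ elements. If it exists and its core has at most $M$ elements, retain $M$ consecutive elements of it that include the core.

*Step 3.* Retain a cheapest $M$-element $(\sigma_0,\tau_0)$-chain in $\mathcal N$, if one exists.

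*Output:* the cheapest retained chain, if any.

**Lemma 2.** *Algorithm $\mathcal A_0$ takes $N(k\log N)^{O(1)}$ time. Suppose that a feasible set $A^*$ satisfies $w(\min A^*)\le\sigma_0$, $w(\max A^*)\ge\tau_0$ and $G(A^*)\le kN$. Then the algorithm outputs a feasible set of cost at most $G(A^*)+2N$.*

*Proof. Number of records.* The function $D_X$ is nonincreasing for $\sigma\le\min\{\sigma_0,w(\min X)\}$, since the elements preceding $W_\sigma$ can be deleted from a chain that starts earlier. It is finite for at most one other value of $\sigma$.

For a record $\sigma>0$, let $\sigma^-$ be obtained by clearing its lowest binary one. Then $D_X(\sigma^-)>D_X(\sigma)+N/H$. If two records $\sigma_1<\sigma_2$ in the monotone range have the same lowest binary one, then $\sigma_1\le\sigma_2^-$, and so $D_X(\sigma_1)>D_X(\sigma_2)+N/H$. These values lie in $[0,(k+2)N]$. Thus $\varphi_X$ has $O(kH^2)$ records.

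*Running time.* The records and their values determine the prefix minima of a function, wherever these are at most $(k+2)N$. So for constants $a,a'\ge0$, the records of $\min\{\varphi+a,\varphi'+a'\}$ are obtained by merging those of $\varphi$ and $\varphi'$. The function for a union of two intervals is such a minimum. So is $\varphi_{\{n\}}$: it combines the chain $\{n\}$ with the function for $[n-T_{\max},n-T_{\min}]\cap\mathcal N$. The constants come from $p_n$ and prefix sums of $q$.

Scan $n=1,\dots,N$, storing the records for all intervals that end at $n$ and have length $2^j\le T_{\max}$. Every interval needed is a union of two stored ones, so $O(NH)$ merges suffice. Also $\sum|V_{\sigma,\tau}|=O(Nk^2H^4)$. Lemma 1 now gives the time bound.

*Accuracy.* Among all $(\sigma,\tau)$-chains $A$ with $|A|\ge M$, $\sigma\le\sigma_0$ and $\tau\ge\tau_0$, minimize $G(A)+\pi(\sigma)+\pi'(\tau)$. Break ties by maximizing $\tau-\sigma$. The minimum is at most $G(A^*)+2N\le(k+2)N$. We claim that $A\subseteq V_{\sigma,\tau}$.

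Let $n\in A$, and let $P=(b_1,\dots,b_l)$ be the prefix of $A$ ending at $n$. Write $\varphi=\varphi_{\{n\}}$. The prefix shows that $\varphi(\sigma)\le(k+2)N$. If $\sigma$ is not a record, then $\varphi(\sigma')\le\varphi(\sigma)$ for some $\sigma'<\sigma$. Let $Z=(a_1,\dots,a_h)$ attain $\varphi(\sigma')$.

If $h\ge l$, put $Z'=Z$ and $P'=P$. Otherwise $a_1<b_1$ and $a_h=n>b_h$, so $a_j<b_j<b_{j+1}\le a_{j+1}$ for some $j<h$. Exchange tails there to obtain $Z'$ and $P'$. In both cases $Z'$ starts in $W_{\sigma'}$, $P'$ starts in $W_\sigma$, both end at $n$, and $|Z'|\ge|P|$. Since $G_n(P')+\pi(\sigma)\ge\varphi(\sigma)\ge\varphi(\sigma')$, we have
$$G_n(Z')+\pi(\sigma')=G_n(P)+\varphi(\sigma')-G_n(P')\le G_n(P)+\pi(\sigma).$$
Replacing $P$ by $Z'$ contradicts the choice of $A$. The argument for $\tau$ is symmetric, which proves the claim.

Step 2 therefore finds a chain $A'$ with $|A'|\ge M$ and $G(A')\le G(A^*)+2N$. If its core has at most $M$ elements, we are done. Otherwise $\sigma_0\le\tau_0$, and the cores of $A^*$ and $A'$ are $(\sigma_0,\tau_0)$-chains whose sizes enclose $M$. Both cost at most $G(A^*)+2N$. By Lemma 1, Step 3 finds a chain within the same bound. ∎

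**Lemma 3.** *For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate solution of Problem 3 can be found deterministically in $N(\varepsilon^{-1}\log N)^{O(1)}$ time.*

*Proof.* Let $A^*$ be optimal, with cost $G^*$, and put $k=\lceil20/\varepsilon\rceil$. We first describe a procedure that, given $U>0$, finds a feasible set of cost at most $G^*+5U/k$ whenever $G^*\le U$.

Scale so that $U=kN$. Cap all $p_i,q_i$ at $6kN$ and round them down; call the new objective $\hat G$. For $j=0,\dots,k$, let $\ell_j$ be the largest index $n$ with $\sum_{i<n}q_i\le jN$, and $\ell'_j$ the smallest index $n$ with $\sum_{i>n}q_i\le jN$, using the rounded values. For each pair $(\ell,\ell')=(\ell_j,\ell'_{j'})$, replace $q_i$ by zero unless $\ell\le i\le\ell'$. Run $\mathcal A_0$ on the resulting objective $G'$ with $\sigma_0=w(\ell)$ and $\tau_0=w(\ell')$. Return the output that is cheapest under $G$.

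Let $C_0$ be the sum of the erased values. Then $\hat G\le G'+C_0$ on all sets. For some pair we have $\min A^*\le\ell$ and $\max A^*\ge\ell'$, and each of $[\min A^*,\ell)$ and $(\ell',\max A^*]$ has $q$-sum at most $N$. For this pair, $G'(A^*)+C_0\le G^*+2N$ and $G'(A^*)\le kN$. By Lemma 2, its output has $\hat G\le G^*+4N<6kN$. No capped term occurs in this cost, so $G\le G^*+5N=G^*+5U/k$.

It remains to choose $U$. We may assume that some $p_i$ or $q_i$ is positive. A run with $U$ equal to the least positive one finds a solution of cost zero if $G^*=0$. Otherwise, sort the distinct numbers $2^jv$, where $0\le j\le H$ and $v$ ranges over the positive $p_i,q_i$. One of them lies in $[G^*,2G^*]$.

Say that $U$ *passes* if the procedure returns a set of cost at most $2U$. Every $U\ge G^*$ passes. Bisection finds a passing $U$ that is first in the list or whose predecessor fails. Then $G^*\le2U\le4G^*$, and a final run with $2U$ has error at most $\varepsilon G^*$. ∎

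### 3.2 Covering Linear Combinations

**Problem 4.** We are given $z_1,\dots,z_N\in\mathbb R^d$, numbers $\rho>0$ and $B\ge2$, and an integer $t\ge1$. We are also given weights $\mu_i\ge0$ with $\sum\mu_i\le1$, positive whenever $z_i\ne0$. Find a finite set that contains a point within distance $\rho/\sqrt t$ of $\sum x_iz_i$, for every $x\in\mathbb R^N$ with
$$\sum|x_i|\,\|z_i\|\le\rho,\qquad\sum x_i^2\|z_i\|^2/\mu_i\le B\rho^2.\tag{5}$$
Terms with $z_i=0$ are omitted throughout.

Our solution uses four known tools: halving in blocks (see [13]), the greedy balancing of kernel features of Karnin and Liberty [14], pairwise independent sampling [15], and Maurey's averaging argument [16]. The main point is that approximately preserving $O(t\log B)$ moments is enough to control all the combinations (5).

Let $s\ge2$ and the length $n$ of a list be powers of two. We *halve the list to length $s$* as follows. If $n\le s$, repeat it $s/n$ times. Otherwise perform rounds $j=0,1,\dots$ while the current length $n_j=n/2^j$ exceeds $s$. In round $j$, cut the list into blocks of length $s_j=\min\{n_j,2^{\lfloor j/2\rfloor}s\}$, pair the items of each block, and keep one item of each pair. Summing geometric series gives
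$$\sum_jn_js_j\le3ns,\qquad\sum_js_j^{-1/2}\le10s^{-1/2},\qquad\sum_js_j^{-1}\le5/s.\tag{6}$$

Put
$$\delta=\frac1{16\sqrt t},\qquad\ell=4\delta^{-2},\qquad m=\lceil B\ell\rceil,\qquad k=3\delta^{-2}\lceil\log_2(8B)\rceil .$$
Let $s$ be the least power of two with $10\cdot3^k\sqrt{(k+1)/s}\le\delta^2/(8B)$. Then $m\le s=B^{O(t)}$. Define $\psi(u)=(u^{\otimes2j})_{j=1}^{k+1}$. We use only the products $\langle\psi(u),\psi(u')\rangle=\sum_j\langle u,u'\rangle^{2j}\ge0$, each computable in $O(d+k)$ time.

**Algorithm $\mathcal B$.**

*Input:* an instance of Problem 4.

*Step 1.* List $\lceil N\mu_i\rceil$ copies of each $u_i=z_i/\|z_i\|$. Pad with zeros to a length $n\in[2N,4N)$ that is a power of two.

*Step 2.* Halve the list to length $s$. In each block, pair the items arbitrarily and process the pairs in turn. Keep $u$ and drop $u'$, choosing the order so that $\psi(u)-\psi(u')$ has nonpositive inner product with the sum of the earlier differences in the block.

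*Step 3.* Index the remaining items by the field $\mathbb F_s$, and fix distinct $e_1,\dots,e_m\in\mathbb F_s$. For each $(\alpha,\gamma)\in\mathbb F_s^2$, let $v_j$ be the item with index $\alpha+\gamma e_j$. Form the averages of all $\ell$-element multisets from $\{0,\pm2v_1,\dots,\pm2v_m\}$.

*Output:* all these averages, multiplied by $4\rho$.

**Lemma 4.** *Algorithm $\mathcal B$ solves Problem 4 with $B^{O(t)}$ points in $B^{O(t)}dN$ time.*

*Proof.* The output has at most $s^2\binom{2m+\ell}{\ell}\le s^2(e(2B+2))^\ell=B^{O(t)}$ points. By (6), Step 2 takes $O(ns(d+k))$ time.

Let $\mathbb E$ and $\mathbb E'$ denote averages over the list before and after Step 2. Each difference $\psi(u)-\psi(u')$ has squared norm at most $2(k+1)$. By the greedy rule, their sum over a block has squared norm at most $s_j(k+1)$. So round $j$ changes the mean of $\psi$ by at most $\sqrt{(k+1)/s_j}$. By (6), for every unit vector $v$ and $X=\langle u,v\rangle$,
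$$|\mathbb EX^{2j}-\mathbb E'X^{2j}|\le10\sqrt{(k+1)/s},\qquad j=1,\dots,k+1.\tag{7}$$

Let $x$ satisfy (5), and put $\zeta=\rho^{-1}\sum x_iz_i$. Consider the compact convex set
$$\mathcal K=\{\mathbb E'[fu]:\ \mathbb E'|f|\le1,\ \mathbb E'f^2\le4B\},$$
where $f$ ranges over real functions on the reduced list. We show that
$$\operatorname{dist}(\zeta/4,\mathcal K)\le\delta.\tag{8}$$
As $0\in\mathcal K$, by separation it suffices to prove the following: if $v$ is a unit vector and $\tau=\langle\zeta/4,v\rangle\ge\delta$, then some point of $\mathcal K$ has inner product $\tau$ with $v$.

By (5), the terms with $|\langle u_i,v\rangle|\le2\tau$ contribute at most $2\tau$ to $\langle\zeta,v\rangle=4\tau$. Applying the Cauchy–Schwarz inequality to the others gives
$$4\tau^2\le B\sum_{|\langle u_i,v\rangle|>2\tau}\mu_i\langle u_i,v\rangle^2\le4B\,\mathbb E[X^2\mathbf 1_{|X|>2\tau}].\tag{9}$$
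For $|\xi|\le1$, let $P(\xi)=\xi^2\Pr[\mathrm{Bin}(k,\xi^2)\ge2k\tau^2]$. This is a linear combination of $\xi^2,\xi^4,\dots,\xi^{2k+2}$. The absolute values of its coefficients sum to at most $\sum_i\binom ki2^{k-i}=3^k$. Hence (7) gives $|\mathbb EP(X)-\mathbb E'P(X)|\le\tau^2/(8B)$.

By Chernoff's bounds, the probability in $P$ is at most $e^{-k\tau^2/3}\le1/(8B)$ for $|\xi|\le\tau$. It is at least $1-e^{-k\tau^2/2}\ge1/2$ for $|\xi|>2\tau$. Therefore
$$\tfrac12\xi^2\mathbf 1_{|\xi|>2\tau}\le P(\xi)\le\xi^2\mathbf 1_{|\xi|>\tau}+\frac{\tau^2}{8B}.$$
Together with (9), this yields
$$a:=\mathbb E'[X^2\mathbf 1_{|X|>\tau}]\ge\frac{\tau^2}{2B}-\frac{\tau^2}{8B}-\frac{\tau^2}{8B}=\frac{\tau^2}{4B}.$$
The function $f=\tau X\mathbf 1_{|X|>\tau}/a$ satisfies $\mathbb E'|f|\le1$, $\mathbb E'f^2=\tau^2/a\le4B$ and $\mathbb E'[fX]=\tau$. This proves (8).

Take $\zeta'=\mathbb E'[fu]\in\mathcal K$ within $\delta$ of $\zeta/4$. For uniformly random $(\alpha,\gamma)$, the indices in Step 3 are uniform and pairwise independent. Let $f_j$ be the value of $f$ at the $j$th index, and put $\hat\zeta=\frac1m\sum f_jv_j$. The expectation of $\|\hat\zeta-\zeta'\|^2$ is at most $4B/m\le\delta^2$. So for some $(\alpha,\gamma)$,
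$$\delta^{-2}\|\hat\zeta-\zeta'\|^2+\frac1m\sum|f_j|\le2 .$$
Then $\|\hat\zeta-\zeta'\|\le2\delta$, and $\hat\zeta$ is the mean of a distribution on $\{0,\pm2v_1,\dots,\pm2v_m\}$. The average of $\ell$ independent draws from it has mean squared error at most $4/\ell=\delta^2$. Thus some average in Step 3 is within $4\delta$ of $\zeta/4$. Multiplying by $4\rho$ gives the error $16\delta\rho=\rho/\sqrt t$. ∎

## 4 Deterministic Algorithms

Put $\omega=0$ for Problem 1 and $\omega=(N-M)/M$ for Problem 2. Define
$$\Phi(\mathcal M,c)=\frac1M\sum_{i\in\mathcal M}\|y_i-c\|^2+\frac\omega M\sum_{i\notin\mathcal M}\|y_i\|^2,\qquad F(\mathcal M)=\Phi(\mathcal M,\bar y(\mathcal M)).$$
Then $F$ is $F_1/M$ or $F_2/M^2$, and $\Phi(\mathcal M,c)=F(\mathcal M)+\|c-\bar y(\mathcal M)\|^2$. Fix an optimal $\mathcal M^*$, and let $c^*=\bar y(\mathcal M^*)$ and $r=\sqrt{F(\mathcal M^*)}$.

Let $\mathcal M_\eta(c)$ be the $(1+\eta)$-approximate minimizer of $\Phi(\cdot,c)$ given by Lemma 3. It satisfies
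$$F(\mathcal M_\eta(c))\le(1+\eta)(r^2+\|c-c^*\|^2).\tag{10}$$

Let $\mathcal L(c,R,t)$ be the output of $\mathcal B$, translated by $c$, for $z_i=y_i-c$, $\mu_i=1/N$, $\rho=R$ and $B=2N/M$. Suppose that
$$\frac1M\sum_{i\in\mathcal M^*}\|y_i-c\|^2\le R^2.\tag{11}$$
Then $x=\mathbf 1_{\mathcal M^*}/M$ satisfies (5), so $\mathcal L(c,R,t)$ has a point within $R/\sqrt t$ of $c^*$. We first search for a pair satisfying (11) with $R=O(r)$.

**Algorithm $\mathcal C$.**

*Input:* an instance of Problem 1 or 2.

*Step 1.* Repeat terms of $\mathcal Y$ to reach a length in $[N,2N)$ that is a power of two. Halve this list to the least power of two $s>20N/M$. In each block, repeatedly pair the two closest unpaired items, and keep either one. Call the result $C_0$.

*Step 2.* Put $R_0^2=\min_{c\in C_0}F(\mathcal M_1(c))$. If $R_0=0$, stop with an optimal solution. Otherwise put $\rho_j=2^{-j}\cdot8N^2R_0$.

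*Step 3.* For $j=0,\dots,\lceil\log_2(6N^4)\rceil$, form $\bigcup_{c\in C_j}\mathcal L(c,2\rho_j,1024)$. Keep the points that have at least $M/2$ terms of $\mathcal Y$ within distance $\rho_j/8$. Let $C_{j+1}$ be a maximal subset of them with pairwise distances greater than $\rho_j/4$.

*Output:* all pairs $(c,2\rho_j)$ with $c\in C_j$.

**Lemma 5.** *Algorithm $\mathcal C$ takes $(2N/M)^{O(1)}dN\log^{O(1)}N$ time. It finds an optimal solution, or outputs $O((N/M)\log N)$ pairs $(c,R)$, one of which satisfies (11) with $R\le64r$.*

*Proof.* The balls of radius $\rho_j/8$ around the points of $C_{j+1}$ are disjoint, so $|C_{j+1}|\le2N/M$. The size and time bounds follow from (6) and Lemmas 3 and 4.

By Markov's inequality, at least $M/2$ terms lie within $2r$ of $c^*$. Before round $j$ of Step 1, call an item *near* if it is within $r_j=2r\cdot3^j$ of $c^*$. Let $\theta_j$ be the fraction of near items, so that $\theta_0\ge M/(4N)$.

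While a block has two unpaired near items, the next pair has length at most $2r_j$. So all near items of a block, except at most one, belong to pairs lying within $3r_j$ of $c^*$. This gives $\theta_{j+1}\ge\theta_j-1/s_j$. By (6), the total loss is at most $5/s<M/(4N)$. Hence $C_0$ has a point within $2r\cdot3^{\log_2(2N)}\le8N^2r$ of $c^*$.

By (10), $r\le R_0\le12N^2r$. If the algorithm continues, then $r>0$ and $8N^2r\le\rho_0\le96N^4r$.

We show by induction that $C_j$ has a point within $\rho_j$ of $c^*$ as long as $\rho_j\ge16r$. This holds for $j=0$. Let $c\in C_j$ be such a point, and let $\rho_j\ge32r$. The left side of (11) is at most $r^2+\rho_j^2$, so (11) holds with $R=2\rho_j$. Step 3 therefore generates a point within $\rho_j/16$ of $c^*$. It is kept, because $2r\le\rho_j/16$. By maximality, $C_{j+1}$ has a point within $\rho_j/4+\rho_j/16<\rho_{j+1}$ of $c^*$.

The index $j$ with $16r\le\rho_j<32r$ gives the required pair. ∎

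The weights $1/N$ do not suffice when $\Lambda_i$ is close to one. In that case we approximate only the difference between $c^*$ and a known centroid. Put
$$K=\min\{M,N-M\},\qquad\kappa=K/(N-K)\le1 .$$
For vectors $z_i$ and a $K$-element set $S_0$, define weights $\mu(S_0)$ as follows. On $S_0$ they equal $1/(2K)$. Outside $S_0$ they equal $\|z_i\|^2/(2\sum_{j\notin S_0}\|z_j\|^2)$, or zero if the denominator vanishes.

Let $S$ be another $K$-element set. Suppose that $\sum_{i\notin S_0}\|z_i\|^2\le W$ and $\sum_{i\notin S}\|z_i\|^2\le W$. If $|x_i|=1/M$ on $S_0\triangle S$ and $x_i=0$ elsewhere, then
$$\Big(\sum|x_i|\,\|z_i\|\Big)^2\le\sum x_i^2\|z_i\|^2/\mu_i\le4KW/M^2.\tag{12}$$
The first inequality is Cauchy–Schwarz. For the second, each of $S_0\setminus S$ and $S\setminus S_0$ contributes at most $2KW/M^2$.

**Algorithm $\mathcal A$.**

*Input:* an instance of Problem 1 or 2, and $\varepsilon\in(0,1]$.

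*Step 1.* Put $t=\lceil2^{17}\kappa/\varepsilon\rceil$. Build a list of centers by the applicable rule below, stopping if a solution of cost zero is found.

- **(a) Problem 1, $M\le N/2$.** For every pair $(c,R)$ from $\mathcal C$, list $\mathcal L(c,R,\lceil2^{14}/\varepsilon\rceil)$.
- **(b) Either problem, $M>N/2$.** For every pair $(c,R)$ from $\mathcal C$, let $\mathcal M_0$ index the $M$ terms nearest to $c$, ignoring (1). Run $\mathcal B$ with $z_i=y_i-c$, weights $\mu(\mathcal N\setminus\mathcal M_0)$, $\rho^2=8\kappa R^2$, $B=2$ and $t$. List its output translated by $\bar y(\mathcal M_0)$.
- **(c) Problem 2, $M\le N/2$.** By Lemma 3, find a feasible $\mathcal M_0$ minimizing $\sum_{i\notin\mathcal M_0}\|y_i\|^2$ within a factor 2. Put $R^2=F(\mathcal M_1(\bar y(\mathcal M_0)))$. Run $\mathcal B$ with $z_i=y_i$, weights $\mu(\mathcal M_0)$, $\rho^2=8\kappa R^2$, $B=2$ and $t$. List its output translated by $\bar y(\mathcal M_0)$.

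*Step 2.* Compute $\mathcal M_{\varepsilon/2}(c)$ for every listed center $c$.

*Output:* the computed set with the least value of $F$.

**Theorem 1.** *For every instance of Problem $i\in\{1,2\}$ and every $\varepsilon\in(0,1]$, the deterministic algorithm $\mathcal A$ finds a $(1+\varepsilon)$-approximate solution in time*
$$\Lambda_i^{O(1/\varepsilon)}\,dN\,(\varepsilon^{-1}\log N)^{O(1)}.$$

*Proof.* Since $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$, by (10) it suffices to find a listed center at squared distance at most $\varepsilon r^2/4$ from $c^*$. In case (a), this follows from Lemma 5 and the property of $\mathcal L$.

In the other cases put $x=(\mathbf 1_{\mathcal M^*}-\mathbf 1_{\mathcal M_0})/M$. Then $\sum x_iz_i=c^*-\bar y(\mathcal M_0)$.

In case (b), take the pair from Lemma 5. By (11) and the choice of $\mathcal M_0$, inequality (12) applies with $S=\mathcal N\setminus\mathcal M^*$ and $W=MR^2$. Its right side is $4\kappa R^2\le\rho^2$.

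In case (c), $\omega=1/\kappa$, so $\sum_{i\notin\mathcal M^*}\|y_i\|^2\le\kappa Mr^2$. Thus (12) applies with $S=\mathcal M^*$ and $W=2\kappa Mr^2$. Its right side is $8\kappa r^2\le\rho^2$. In particular, $\|c^*-\bar y(\mathcal M_0)\|^2\le8r^2$, and (10) gives $R^2\le18r^2$.

In both cases $x$ satisfies (5) and $R^2\le2^{12}r^2$. By Lemma 4, some listed center has squared error at most $8\kappa R^2/t\le\varepsilon r^2/4$.

For the time bound, combine Lemmas 3–5. In case (a), $2N/M\le\Lambda_1^2$. In cases (b) and (c), $\Lambda_i=1+\kappa\ge2^\kappa$, so $2^{O(t)}=O(1)\cdot\Lambda_i^{O(1/\varepsilon)}$. In case (b), algorithm $\mathcal C$ runs with $N/M<2$, and in case (c) it is not used. ∎

The next theorem gives conditions for asymptotic exactness.

**Theorem 2.** *For $\varepsilon_N=\ln\Lambda_i/\ln N$, algorithm $\mathcal A$ solves Problem $i$ with relative error $\varepsilon_N$ in time $dN^{O(1)}$. For any $\varepsilon_N\in(0,1]$ with $\ln(2\Lambda_i)/\ln N=o(\varepsilon_N)$, it takes time $dN^{1+o(1)}$. Hence it is asymptotically exact in time $dN^{1+o(1)}$ for Problem 1 when $M=N^{1-o(1)}$, and for Problem 2 with arbitrary $M$.*

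*Proof.* In the first case, $\Lambda_i^{1/\varepsilon_N}=N$. Also $1/\varepsilon_N\le N\ln N$, because $\ln\Lambda_i\ge1/N$. In the second case, $\Lambda_i^{1/\varepsilon_N}=N^{o(1)}$ and $1/\varepsilon_N=O(\log N)$. Under the last conditions $\ln(2\Lambda_i)=o(\ln N)$, so such an $\varepsilon_N$ can be chosen to tend to zero. ∎

## 5 Lower Bounds

Randomized Gap-ETH [17, 18] asserts that, for some $\delta',\eta'>0$, no bounded-error algorithm with time $O(2^{\eta'n})$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\delta'$-fraction of the clauses. The linear-size gadget and expander reductions of [19] give the following standard consequence.

(∗) *There are an integer $\Delta$ and constants $\delta,\eta\in(0,1)$ such that no bounded-error algorithm with time $O(2^{\eta n})$ estimates, within $\delta n$, the maximum cut of $n$-vertex loopless multigraphs of degree at most $\Delta$.*

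For such a graph, let $a_v$ be the signed incidence vector of the vertex $v$ under a fixed orientation. Extend it by $\Delta-\deg v$ private coordinates equal to 1, so that $\|a_v\|^2=\Delta$. Put $Q(z)=\|\sum z_va_v\|^2$. For $z\in\{\pm1\}^n$,
$$Q(z)=4\,\mathrm{cut}(z)+\Delta n-2|E| .$$
Let $Q^*$ be the maximum of these values. By convexity, it is also the maximum of $Q$ on $[-1,1]^n$. Estimating $Q^*$ within $\delta n$ solves the task in (∗).

**Lemma 6.** *There is $c_1=c_1(\Delta,\delta)\in(0,1)$ with the following property. Let $i\in\{1,2\}$, $K=\min\{M,N-M\}$ and $\log_2N\le n\le c_1K$. In $N^{O(1)}$ time, the graph can be turned into an instance of Problem $i$ with these $N,M$ and with $O(\log N)$-bit integer coordinates. For $\varepsilon\le c_1(\ln\Lambda_i)/n$, the value of any $(1+\varepsilon)$-approximate solution of this instance gives $Q^*$ within $\delta n$.*

*Proof.* A *far point* at position $j$ is $2\Delta Nj\,e$, where $e$ is a new coordinate vector. A set containing a far point has two terms at distance at least $2\Delta N$, so it has $F_1\ge2\Delta^2N^2$. Such a set is never optimal in the constructions below. We always take $T_{\max}=N$.

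*Problem 1, $M\le N/4$.* Put $L=\lfloor\log_2(N/M)\rfloor-1$. Then $1\le L\le n$ and $\ln\Lambda_1\le3L$. Split the classes of a greedy $(\Delta+1)$-coloring into $g$ nonempty independent sets of size at most $L$, with $g\le\min\{n,(\Delta+2)n/L\}$. Put $J=\lfloor M/g\rfloor\ge M/(2g)$.

For each of these sets $I$, make $J$ blocks of length $2^L$. Each block lists all sums $\sum_{v\in I}\pm a_v$, with repetitions if needed. Add $M-Jg$ blocks of zeros of the same length. Follow every block by $2^L$ far points, pad with far points to length $N$, and set $T_{\min}=2^L$.

The feasible sets without far points are exactly the choices of one term per block. Their squared norms total $J\Delta n$, since each $I$ is independent. Their sums have the form $J\sum z_va_v$ with $z\in[-1,1]^n$, and every sign vector $z$ occurs. Hence
$$\min F_1=J\Delta n-J^2Q^*/M.\tag{13}$$
An approximate value therefore gives $Q^*$ with error at most
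$$\varepsilon\Delta nM/J\le2\varepsilon\Delta ng\le6c_1\Delta(\Delta+2)n .$$

In the remaining cases, set $T_{\min}=1$ and $J=\lfloor K/n\rfloor\ge K/(2n)$. Start with $J$ copies of each of the $2n$ vectors $\pm a_v$.

*Problem 1, $M>N/4$.* Add $M-Jn$ zeros and $N-M-Jn$ far points. A set without far points has $h\ge Jn$ nonzero terms. Its cost is $\Delta h-J^2Q(z)/M$ for some $z\in[-1,1]^n$, so (13) holds again. Since $\ln\Lambda_1\le(N-M)/M\le3K/M$, the error is at most $\varepsilon\Delta nM/J\le6c_1\Delta n$.

*Problem 2.* Add $K-Jn<n$ extra vectors, each with $\Delta$ private coordinates equal to 1. Add also $N-K-Jn$ zeros. The total squared norm is $S\le2\Delta K$. A set with $h$ nonzero terms, $h'$ of them extra, has
$$F_2=(N-M)S+(2M-N)\Delta h-J^2Q(z)-\Delta h',\qquad z\in[-1,1]^n.$$
If $M\le N/2$, then $h\le h_0:=M$. If $M>N/2$, then $h\ge h_0:=Jn$. In both cases $(2M-N)h\ge(2M-N)h_0$.

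Moreover, $h=h_0$ and $Q(z)=Q^*$ can hold together. Take the $Jn$ terms given by a best sign vector, and add all extra vectors in the first case or all zeros in the second. So $\min F_2$ is within $\Delta n$ of
$$(N-M)S+(2M-N)\Delta h_0-J^2Q^* .$$
Also $\min F_2\le NS$ and $\ln\Lambda_2\le2K/N$. The error in $Q^*$ is thus at most
$$(\Delta n+2\varepsilon\Delta KN)/J^2\le(4c_1^2+16c_1)\Delta n .$$

For small enough $c_1$, all three errors are at most $\delta n$. ∎

**Theorem 3.** *Assume randomized Gap-ETH. There is an absolute constant $c>0$ with the following property. Let $i\in\{1,2\}$, and let $M=M(N)$ be computable in $N^{O(1)}$ time, with $\min\{M,N-M\}/\log N\to\infty$. On instances with this $M$, even with bounded-error randomization, Problem $i$ has*

1. *no $(1+\varepsilon)$-approximation scheme with time $\Lambda_i^{c/\varepsilon}(dN/\varepsilon)^{O(1)}$;*
2. *no polynomial algorithm with relative error $o(\ln\Lambda_i/\ln N)$.*

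*For $M=\lfloor N^\alpha\rfloor$ with fixed rational $\alpha\in(0,1)$, Problem 1 also has no scheme with time $f(\varepsilon)(dN)^{O(1)}$, for any function $f$.*

*Proof.* Put $c=c_1\eta(\ln2)/2$, and suppose that one of these algorithms exists. Given an $n$-vertex graph, take $N=2^{\lceil\theta n\rceil}$, where the rational constant $\theta\in(0,1)$ is fixed below. Lemma 6 applies for all large $n$. Let $\varepsilon=c_1(\ln\Lambda_i)/n$. Then $1/\varepsilon\le N^2$ for large $n$.

In case 1, run the scheme with this $\varepsilon$; its exponential factor is $\Lambda_i^{c/\varepsilon}=2^{\eta n/2}$. In case 2, the error of the algorithm is below $\varepsilon$ for large $n$, because $\ln N=\Theta(n)$. In the last case, $\varepsilon$ is bounded below by a positive constant, and we run the scheme with that constant accuracy.

In each case we estimate $Q^*$ within $\delta n$ in time $O(2^{\eta n/2}N^A)$, where $A\ge1$ does not depend on $\theta$. Choosing $\theta\le\eta/(2A)$ contradicts (∗). ∎

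## 6 Conclusion

We have given deterministic approximation schemes with time (2) for both sequence clustering problems. For fixed accuracy, they are nearly linear for Problem 1 when $M=\Omega(N)$, and for Problem 2 at every cluster size. Under the assumptions of Theorem 3, neither their exponents nor the polynomial-time error $\ln\Lambda_i/\ln N$ can be improved by more than a constant factor.

The constants in our algorithms are large, and we make no claim of practical speed. For $M\le N/4$, the lower bound for Problem 1 uses the gap constraints. We leave open whether its factor $\ln(N/M)$ is necessary when $T_{\min}=1$ and $T_{\max}=N$.

## References

1. Khamidullin, S., Khandeev, V., Panasenko, A.: Randomized algorithms for some sequence clustering problems. In: LION 2020. LNCS. Springer (2020)
2. Kel'manov, A.V., Romanchenko, S.M., Khamidullin, S.A.: An approximation scheme for the problem of finding a subsequence. Numer. Anal. Appl. **10**(4), 313–323 (2017)
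3. Panasenko, A.: Approximation scheme for a sequence weighted 2-clustering with a fixed center of one cluster. In: MOTOR 2024. CCIS, vol. 2239, pp. 349–360. Springer (2024)
4. Shenmaier, V.V.: Approximation scheme for one problem of a vector subset choice. Diskretn. Anal. Issled. Oper. **19**(2), 92–100 (2012)
5. Panasenko, A.: A PTAS for one cardinality-weighted 2-clustering problem. In: MOTOR 2019. LNCS, vol. 11548, pp. 581–592. Springer (2019)
6. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: SoCG, pp. 332–339 (1994)
7. Bhattacharya, A., Jaiswal, R., Kumar, A.: Faster algorithms for the constrained $k$-means problem. arXiv:1504.02564 (2015)
8. Cohen-Addad, V., Saulpic, D., Schwiegelshohn, C.: Deterministic clustering in high dimensional spaces: sketches and approximation. arXiv:2310.04076 (2023)
9. Cohen-Addad, V., Karthik C. S., Saulpic, D., Schwiegelshohn, C.: Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268 (2026)
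10. Karthik C. S., Minzer, D.: Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892 (2026)
11. Aggarwal, A., Schieber, B., Tokuyama, T.: Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. Discrete Comput. Geom. **12**, 263–280 (1994)
12. Mądry, A., Mitrović, S., Schmidt, L.: A fast algorithm for separated sparsity via perturbed Lagrangians. arXiv:1712.08130 (2017)
13. Chazelle, B., Matoušek, J.: On linear-time deterministic algorithms for optimization problems in fixed dimension. J. Algorithms **21**(3), 579–597 (1996)
14. Karnin, Z., Liberty, E.: Discrepancy, coresets, and sketches in machine learning. In: COLT (2019). arXiv:1906.04845
15. Chor, B., Goldreich, O.: On the power of two-point based sampling. J. Complexity **5**(1), 96–106 (1989)
16. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, exposé 5 (1980–1981)
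17. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, Report TR16-128 (2016)
18. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)
19. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. **43**(3), 425–440 (1991)
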